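# Taylor envelopes: an elementary proof of the convergence rates under the SLIDE fairness constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair classifiers are usually trained under a continuous surrogate of the intended fairness constraint. For the surrogate called SLIDE, Kim, Ohn, Kim and Kim (2022) obtained convergence rates for the risk and the fairness of a deep ReLU network. Their proof combines a Rademacher bound, Dudley's entropy integral, an entropy bound for networks and Schmidt-Hieber's approximation theorem. We prove their theorem using only Taylor's theorem and Hoeffding's inequality. The main device is to approximate a Hölder function by a minimum of polynomials, which a network computes without a partition of unity. The argument treats group and individual fairness together, needs a weaker regularity condition, and improves the logarithmic factor in the rate.

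## 1. Introduction

Prediction models trained on historical data can reproduce the biases of those data. Two kinds of requirement are used to prevent this. *Group fairness* compares the decisions made for different sensitive groups (Hardt et al., 2016), and *individual fairness* compares the decisions made for similar persons (Dwork et al., 2012).

In-processing methods impose such a requirement during training. The requirement involves an indicator function, so a continuous surrogate is optimized in its place. Donini et al. (2018) study empirical risk minimization under a fairness constraint, and Lohaus et al. (2020) show that common surrogates can return unfair models. Yao et al. (2023) and Khatti et al. (2025) bound the gap between sigmoid-type surrogates and demographic parity. Song et al. (2026) characterize the Fisher consistency of surrogates in penalized objectives.

Kim et al. (2022) introduce a ramp-shaped surrogate, the SLIDE. Their main result, Theorem 3 of that paper, bounds both the excess risk and the violation of the original constraint for deep neural networks. We know of no proof of it other than theirs.

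Our purpose is to give a short proof which imports no theory of empirical processes and no theorem about neural networks. Several of its ingredients have a history.

For Lipschitz targets, Beck et al. (2019) analyze unconstrained network regression with the extension formula of McShane (1934), a finite net and Hoeffding's inequality. This is the closest predecessor of our method. Balázs (2025) estimates Lipschitz functions by related maxima. The squaring network is due to Yarotsky (2017), and Petersen and Voigtlaender (2018) already share one set of monomials among many local polynomials. Rounding the parameters is the usual way to cover a network class (Schmidt-Hieber, 2020).

For probabilistic constraints, Hoeffding's inequality on a finite set is used by Luedtke and Ahmed (2008) and Peña-Ordieres et al. (2020). From Kim et al. (2022) we keep the comparison with one feasible network, and the observation that the slope of the SLIDE costs only a logarithm.

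This paper makes three contributions.

- We approximate a Hölder function of arbitrary smoothness by a minimum of penalized Taylor polynomials. The error bound takes two lines. We have not found this construction in the literature for general smoothness.
- We prove the theorem of Kim et al. (2022) in full, for both fairness constraints. The factor $(\log n)^{3/2}$ improves to $(\log n)^{2\zeta/(2\zeta+d)}$, where $\zeta$ is the smoothness and $d$ the dimension.
- We show that the global Lipschitz condition in that theorem holds only in degenerate cases. Our rates need only a one-sided condition at the target function.

## 2. Learning with the SLIDE: Review

Let $(Y,\mathbf X,Z)$ consist of a label $Y\in\{-1,1\}$, an input $\mathbf X$ in a compact set $\mathcal X\subset\mathbb R^d$ and a sensitive variable $Z\in\{0,1\}$. We observe $n$ independent copies $(y_i,\mathbf x_i,z_i)$, of which $n_z$ have $z_i=z$. Throughout we assume $n_1/n_0\to s\in(0,\infty)$, that is, $p:=\min_z\mathbf P(Z=z)>0$.

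The logistic risk is $R(f)=\mathbf E\log(1+e^{-Yf(\mathbf X)})$, and $R_n$ is its empirical version. Both are $1$-Lipschitz in $\|\cdot\|_\infty$. We write $\mathcal E(f,g)=R(f)-R(g)$.

### 2.1 Two fairness constraints

**Disparate impact (DI).** Here
$$
\phi(f)=\big|\mathbf P(f(\mathbf X)\ge0\mid Z=0)-\mathbf P(f(\mathbf X)\ge 0\mid Z=1)\big|,
$$
and we put $\eta_f=f$. Nothing below changes if $\ge$ is replaced by $>$.

**Uniform individual fairness (UIF).** Let $U(\mathbf x)\subset\mathcal X$ be the set of inputs within similarity distance $\epsilon$ of $\mathbf x$, and let $\gamma>0$. Here
$$
\phi(f)=\mathbf P(\eta_f(\mathbf X)>0),\qquad \eta_f(\mathbf x)=\sup_{\mathbf v\in U(\mathbf x)}D(f(\mathbf x),f(\mathbf v))-\gamma .
$$
As in Kim et al. (2022), $\eta_f$ is taken to be measurable, and $D$ is a metric with $D(a,b)\le c_D|a-b|$ on the bounded range of the models.

The triangle inequality gives $|D(a,b)-D(a',b')|\le D(a,a')+D(b,b')$. Hence, for both constraints, there is a constant $c$ such that
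$$
\|\eta_f-\eta_g\|_\infty\le c\,\|f-g\|_\infty. \tag{1}
$$

### 2.2 The learning algorithm

The SLIDE function with parameter $\tau>0$ is
$$
\nu_\tau(u)=\frac{u_+-(u-\tau)_+}{\tau}=\frac1\tau\int_0^\tau \mathrm I(u\ge t)\,dt. \tag{2}
$$
It is $1/\tau$-Lipschitz, and $0\le\nu_\tau(u)\le \mathrm I(u>0)$. The surrogate constraint function is
$$
\phi_\tau(f)=
\begin{cases}
\big|\mathbf E\{\nu_\tau(\eta_f(\mathbf X))\mid Z=0\}-\mathbf E\{\nu_\tau(\eta_f(\mathbf X))\mid Z=1\}\big| & \text{for DI},\\
\mathbf E\,\nu_\tau(\eta_f(\mathbf X)) & \text{for UIF}.
\end{cases}
$$
Replacing the expectations by sample averages gives $\phi_{n,\tau}(f)$.

Fix a level $\alpha>0$, positive sequences $\tau_n,\delta_n\to0$ and a class $\mathcal F_n$ of networks. The estimator $\hat f_n$ is any minimizer of $R_n$ over
$$
\{f\in\mathcal F_n:\ \phi_{n,\tau_n}(f)\le\alpha+\delta_n\}.
$$
Its target $f^\star_\alpha$ minimizes $R$ over the measurable functions with $\phi(f)\le\alpha$, and is assumed to be Hölder with smoothness $\zeta>0$. Finally, $M_f$ denotes any number such that
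$$
|\phi(f)-\phi_{\tau_n}(f)|\le M_f\tau_n. \tag{3}
$$

## 3. Taylor envelope: An approximation by a minimum of polynomials

### 3.1 Proposed approximation

Let $T_{\mathbf a}$ be the Taylor polynomial of $f^\star_\alpha$ at $\mathbf a$. By Taylor's theorem (Appendix A), there is a constant $H$ such that
$$
|f^\star_\alpha(\mathbf x)-T_{\mathbf a}(\mathbf x)|\le H|\mathbf x-\mathbf a|^\zeta\qquad\text{for all }\mathbf x,\mathbf a\in\mathcal X. \tag{4}
$$
For $h\in(0,1/2]$, choose a set $\mathcal A\subset\mathcal X$ of $\mathcal O(h^{-d})$ points such that every $\mathbf x\in\mathcal X$ is within distance $h$ of $\mathcal A$. Put $k=\lceil\zeta/2\rceil$ and
$$
P_{\mathbf a}(\mathbf x)=T_{\mathbf a}(\mathbf x)+Hh^\zeta\Big(\frac{|\mathbf x-\mathbf a|}{h}\Big)^{2k}.
$$
This is a polynomial of degree at most $2k$ with coefficients $\mathcal O(h^{-2k})$. We call $\min_{\mathbf a\in\mathcal A}P_{\mathbf a}$ the *Taylor envelope*.

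With $t=|\mathbf x-\mathbf a|/h$, inequality (4) reads
$$
Hh^\zeta(t^{2k}-t^\zeta)\le P_{\mathbf a}(\mathbf x)-f^\star_\alpha(\mathbf x)\le Hh^\zeta(t^{2k}+t^\zeta).
$$
The left side is at least $-Hh^\zeta$ for every $\mathbf a$, because $2k\ge\zeta$. The right side is at most $2Hh^\zeta$ for the nearest $\mathbf a$, because then $t\le1$. Therefore
$$
\Big\|\min_{\mathbf a\in\mathcal A}P_{\mathbf a}-f^\star_\alpha\Big\|_\infty\le 2Hh^\zeta. \tag{5}
$$

### 3.2 Comparison with existing constructions

The standard networks must decide which Taylor polynomial applies at a given input. Yarotsky (2017) and Schmidt-Hieber (2020) multiply each polynomial by a member of a partition of unity, which requires approximate products at every grid point. Nagler (2026), who obtains optimal bounds for fully connected networks, locates the grid cell, retrieves its coefficients and repairs the errors near cell boundaries.

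In the envelope, the minimum makes this choice, and a ReLU network computes a minimum exactly. Only a fixed number of monomials need to be approximated.

## 4. Theoretical analysis

Put
$$
h_n=\Big(\frac{\log^2n}{n}\Big)^{\frac1{2\zeta+d}},\qquad r_n=h_n^\zeta,\qquad b_n=n^{-\frac{\zeta}{2\zeta+d}}(\log n)^{3/2}.
$$
Then $r_n/b_n\to0$ and
$$
nr_n^2=h_n^{-d}\log^2n. \tag{6}
$$
We take for $\mathcal F_n$ the ReLU networks (Appendix A) whose depth, width, sparsity, parameter bound and output bound are
$$
L_n=\lceil C_0\log n\rceil,\quad N_n=S_n=\lceil C_0h_n^{-d}\rceil,\quad B_n=n^{C_0},\quad F_n=F:=\|f^\star_\alpha\|_\infty+1, \tag{7}
$$
where $C_0$ is a sufficiently large constant. We write $\mathcal N$ for the set of ReLU networks of any size with $\|f\|_\infty\le F$. All statements are for sufficiently large $n$, and implied constants depend neither on $n$ nor on the sample.

### 4.1 Fairness convergence rate

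The fairness bound needs no continuity of $\phi$.

**Theorem 1 (Fairness convergence rate for DI and UIF).** *If $\tau_n\ge n^{-\log n}$, then with probability at least $1-1/n$,*
$$
\phi(\hat f_n)\le\alpha+\delta_n+\mathcal O(r_n)+M_{\hat f_n}\tau_n .
$$

### 4.2 Risk convergence rate

For the risk, networks close to the target must be nearly fair. We assume that, for some $M\ge0$,
$$
\phi(f)\le\alpha+M\|f-f^\star_\alpha\|_\infty\qquad\text{for all }f\in\mathcal N. \tag{A}
$$

**Theorem 2 (Risk convergence rate for DI and UIF).** *Assume (A) and $\delta_n/r_n\to\infty$. Let $\beta_n=0$ for UIF and $\beta_n=(\tau_n-\delta_n/M)_+$ for DI, where $\delta_n/0=\infty$. Then with probability at least $1-1/n$,*
$$
\mathcal E(\hat f_n,f^\star_\alpha)\le\mathcal O(r_n)+\beta_n .
$$
*The same event serves for Theorem 1.*

The term $\beta_n$ never exceeds $\tau_n$, and it vanishes when $M\tau_n\le\delta_n$. From these results we recover the main theorem of Kim et al. (2022), with no added condition on $\tau_n$.

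**Theorem 3 (Kim et al., 2022, Theorem 3).** *Let $\phi$ be DI or UIF. Assume that $|\phi(f_1)-\phi(f_2)|\le M\|f_1-f_2\|_\infty$ for all $f_1,f_2$, and that $\delta_n/b_n\to\infty$. Then there are sequences $L_n,N_n,S_n,B_n,F_n$ for which, with probability at least $1-1/n$,*
$$
\mathcal E(\hat f_n,f^\star_\alpha)\le\mathcal O(b_n+M_{\hat f_n}\tau_n),\qquad
\phi(\hat f_n)\le\alpha+\mathcal O(\delta_n+b_n+M_{\hat f_n}\tau_n).
$$

We prove this for the sequences (7), and with $r_n$ in place of $b_n$ in both bounds.

### 4.3 Remarks on the Lipschitz condition

The Lipschitz condition of Theorem 3 implies (A) on taking $f_2=f^\star_\alpha$. It is in fact far stronger.

**Proposition 1.** *For both DI and UIF, if $\phi$ is Lipschitz on $\mathcal N$ with respect to $\|\cdot\|_\infty$, then $\phi$ vanishes on $\mathcal N$.*

Each member of $\mathcal N$ lies in $\mathcal F_n$ for all large $n$. The conclusion therefore persists if the Lipschitz condition is imposed only on the classes $\mathcal F_n$, with a common $M$.

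This is why we state Theorems 1 and 2 separately. **Their proofs do not use Proposition 1**, and (A) does not force $\phi$ to vanish. For instance, (A) follows from $\phi(f_\alpha^\star)\le\alpha$ and the margin condition $\mathbf P(|\eta_{f^\star_\alpha}(\mathbf X)|\le t)\le Ct$ for $t\ge0$. Indeed, by (1), the indicators for $f$ and $f^\star_\alpha$ can differ only where $|\eta_{f^\star_\alpha}|\le c\|f-f^\star_\alpha\|_\infty$. The optimality of $f^\star_\alpha$ is never used, so it may be replaced by any Hölder function satisfying (A).

Proposition 1 is needed in Theorem 3 only when $\tau_n$ lies outside $[n^{-\log n},\delta_n/M]$. The original proof tacitly restricts $\tau_n$ at both ends: it bounds $\log(1/\tau_n)$ by a multiple of $\log n$, and it uses $\delta_n>M_{\hat f_n}\tau_n$. The choice $\tau_n\asymp b_n$ recommended there lies inside our interval.

## 5. Conclusion and discussion

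The rates for the SLIDE follow from one explicit network and one union bound. Table 1 compares the two proofs. Apart from Taylor's theorem and Hoeffding's inequality, everything in its last column is proved in this paper.

**Table 1.** Ingredients of the two proofs.

| Step | Kim et al. (2022) | This paper |
|---|---|---|
| Approximation | Theorem 5 of Schmidt-Hieber (2020), cited | Minimum of polynomials |
| Size of the class | Lemma 3 of Suzuki (2019), cited | Rounding and counting |
| Uniform deviations | Rademacher bound and Dudley's integral, cited | Union bound |
| Continuity of $\eta_f$ | Case analysis on maximizers | Triangle inequality |

We have not tried to remove the remaining logarithm. Like the original theorem, our results concern exact minimizers, and the fairness bound is informative only when $M_{\hat f_n}\tau_n$ is small.

---

# Appendix

Appendix A fixes the definitions, Appendix B states two lemmas, and Appendix C contains the proofs.

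## A. Notations and definitions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$. Fix $Q\ge1$ with $\mathcal X\subset[-Q,Q]^d$.

**Definition 1 (Hölder functions).** Let $\ell=\lceil\zeta\rceil-1$. A function is Hölder with smoothness $\zeta$ if, on a cube or other compact convex domain containing $\mathcal X$, it has continuous derivatives up to order $\ell$, and those of order $\ell$ are Hölder continuous with exponent $\zeta-\ell$.

The Taylor polynomials $T_{\mathbf a}$ of degree $\ell$ then have coefficients bounded uniformly in $\mathbf a$. Taylor's theorem along the segment from $\mathbf a$ to $\mathbf x$ gives (4).

**Definition 2 (ReLU networks).** A network of depth $L$ is a composition of $L$ affine maps, with $u\mapsto u_+$ applied coordinatewise between consecutive maps. Its parameters are the weights and biases of these maps. The class $\mathcal F_n$ consists of the real-valued networks $f$ of depth $L_n$ that have $N_n$ nodes in each hidden layer, at most $S_n$ nonzero parameters, all parameters in $[-B_n,B_n]$, and $\|f\|_\infty\le F_n$.

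A network can be widened by adding zero nodes. It can be deepened by carrying a value forward as $u=u_+-(-u)_+$, at a cost of $\mathcal O(1)$ parameters per further layer.

## B. Technical lemmas

We use the inequality of Hoeffding (1963): an average of $m$ independent variables with values in $[0,b]$ differs from its mean by more than $t$ with probability at most $2\exp(-2mt^2/b^2)$.

**Lemma 1 (Approximation).** *For $h\in(0,1/2]$ there is a network $f_0$ with $\|f_0-f^\star_\alpha\|_\infty=\mathcal O(h^\zeta)$. It has depth $\mathcal O(\log(1/h))$, it has $\mathcal O(h^{-d})$ nodes and nonzero parameters, and its parameters are $\mathcal O(h^{-2k})$.*

**Lemma 2 (Deviations).** *Fix a nonrandom $g\in\mathcal F_n$. With probability at least $1-1/n$, the following hold simultaneously:*

1. *$\sup_{f\in\mathcal F_n}|R_n(f)-R(f)|=\mathcal O(r_n)$;*
2. *$|\phi_{n,\tau_n}(g)-\phi_{\tau_n}(g)|=\mathcal O(r_n)$;*
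3. *$\sup_{f\in\mathcal F_n}|\phi_{n,\tau_n}(f)-\phi_{\tau_n}(f)|=\mathcal O(r_n)$, provided $\tau_n\ge n^{-\log n}$.*

## C. Proofs

### Proof of Lemma 1

Call a function on $\mathcal X$ *cheap* if, for every $m\ge1$, it is uniformly within $\mathcal O(4^{-m})$ of a network of depth $\mathcal O(m)$ whose width and parameters are bounded independently of $m$. Affine functions are cheap. So are linear combinations of cheap functions, by placing networks side by side.

For squares we use Yarotsky's construction. The tent map $\Lambda(t)=2t-4(t-\frac12)_+$ sends $[0,1]$ to itself, and $q(t)=t-t^2$ satisfies $q=(\Lambda+q\circ\Lambda)/4$ there. Iterating this identity gives
$$
t^2=s_m(t)-4^{-m}q(\Lambda^{\circ m}(t)),\qquad s_m(t):=t-\sum_{j=1}^m4^{-j}\Lambda^{\circ j}(t).
$$
A network of bounded width and depth $\mathcal O(m)$ computes $s_m$ by storing the current iterate and the partial sum.

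If $u$ is cheap, its approximants $u_m$ are bounded by a constant $K$, and $K^2s_m(|u_m|/K)$ is within $\mathcal O(4^{-m})$ of $u^2$. Thus $u^2$ is cheap. Since $4uv=(u+v)^2-(u-v)^2$, every monomial is cheap.

Choose $m=\mathcal O(\log(1/h))$ with $4^{-m}\le h^{2k+\zeta}$, and approximate the $\mathcal O(1)$ monomials of degree at most $2k$ once. Each $P_{\mathbf a}$ is a linear combination of these monomials with coefficients $\mathcal O(h^{-2k})$. It is therefore obtained within $\mathcal O(h^\zeta)$ using $\mathcal O(1)$ further parameters.

Now compute the minimum of these $\mathcal O(h^{-d})$ values by a binary tree of the gates
$$
\min(u,v)=u_+-(-u)_+-(u-v)_+ .
$$
The tree has depth $\mathcal O(\log(1/h))$ and $\mathcal O(h^{-d})$ nodes and parameters. Its output is within $\mathcal O(h^\zeta)$ of $\min_{\mathbf a}P_{\mathbf a}$, and (5) finishes the proof. ∎

### Proof of Lemma 2

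**Rounding.** Drop the index $n$ from $L,N,S,B$. Put $A=(N+1)B$ and $\rho=r_nn^{-\log n}$. By induction, the outputs of layer $j$ are at most $QA^j$ in absolute value. If every parameter moves by at most $u$ within $[-B,B]$, the largest change $e_j$ in these outputs satisfies
$$
e_j\le NB\,e_{j-1}+(N+1)u\,QA^{j-1}\le Ae_{j-1}+uQA^j,\qquad e_0=0.
$$
Hence $e_L\le uLQA^L$, which equals $\rho$ for $u=\rho/(LQA^L)$.

Round each parameter toward zero to a multiple of $u/2$. A rounded vector has at most $S$ nonzero entries among at most $LN(N+1)$ positions. So there are at most
$$
\{LN(N+1)(4B/u+1)\}^S
$$
rounded vectors. For each one that occurs, select one member of $\mathcal F_n$ that rounds to it. Let $\mathcal G$ consist of these members together with $g$.

Two vectors with the same rounding differ by at most $u$ in each entry, so every $f\in\mathcal F_n$ is within $\rho$ of $\mathcal G$. Since $\log(1/u)=\mathcal O(\log^2n)$, (6) and (7) give
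$$
\log|\mathcal G|=\mathcal O(S\log^2n)=\mathcal O(nr_n^2).
$$

**Union bound.** For each $f\in\mathcal G$, the quantities $R_n(f)$ and $\phi_{n,\tau_n}(f)$ involve at most three averages of variables in $[0,F+1]$. Each average runs over the whole sample or over one group. To a group average we apply Hoeffding's inequality conditionally on $z_1,\dots,z_n$.

Both groups have size at least $pn/2$, except with probability at most $2e^{-p^2n/2}$. So the probability that some average differs from its population value by more than $Cr_n$ is at most
$$
2e^{-p^2n/2}+6|\mathcal G|\exp\Big(-\frac{pC^2nr_n^2}{(F+1)^2}\Big).
$$
Since $nr_n^2\ge\log^2n$, this is below $1/n$ for a large constant $C$. All three bounds thus hold on $\mathcal G$, whatever $\tau_n$ is. In particular, part 2 holds.

Passing from $f$ to a member of $\mathcal G$ within distance $\rho$ changes $R$ and $R_n$ by at most $\rho\le r_n$, which gives part 1. By (1), it changes $\phi_{\tau_n}$ and $\phi_{n,\tau_n}$ by $\mathcal O(\rho/\tau_n)$, which gives part 3. ∎

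### Proof of Theorem 1

Work on the event of Lemma 2, for any choice of $g$. By (3), part 3 of the lemma and the feasibility of $\hat f_n$,
$$
\phi(\hat f_n)\le\phi_{n,\tau_n}(\hat f_n)+\mathcal O(r_n)+M_{\hat f_n}\tau_n\le\alpha+\delta_n+\mathcal O(r_n)+M_{\hat f_n}\tau_n.
$$
∎

### Proof of Theorem 2

Let $f_0$ be the network of Lemma 1 with $h=h_n$. We first find a nonrandom $g\in\mathcal F_n$ such that
$$
\|g-f^\star_\alpha\|_\infty\le\mathcal O(r_n)+\beta_n,\qquad \phi_{\tau_n}(g)\le\alpha+\mathcal O(r_n)+\delta_n/2. \tag{8}
$$

For UIF take $g=f_0$. Then $\phi_{\tau_n}(g)\le\phi(g)\le\alpha+\mathcal O(r_n)$ by (A).

For DI put $\sigma=\tau_n-\beta_n=\min(\tau_n,\delta_n/M)$ and take $g=f_0+\beta_n\nu_\sigma(f_0)$. Then $\|g-f_0\|_\infty\le\beta_n$. Checking the three ranges $f_0\le0$, $0<f_0\le\sigma$ and $f_0>\sigma$ shows that $\nu_{\tau_n}(g)=\nu_\sigma(f_0)$. For large $n$ we have $f_0-t\in\mathcal N$ whenever $0\le t\le\sigma$. So (2) and (A) give
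$$
\phi_{\tau_n}(g)=\phi_\sigma(f_0)\le\frac1\sigma\int_0^\sigma\phi(f_0-t)\,dt\le\alpha+\mathcal O(r_n)+\frac{M\sigma}{2}.
$$
Since $M\sigma\le\delta_n$, (8) follows.

In either case $g$ has at most one more layer than $f_0$. That layer has $\mathcal O(1)$ nodes, and its output weights are at most $\tau_n/\sigma\le n$ in absolute value. Also $\|g\|_\infty\le F$ for large $n$. Padding to depth $L_n$ costs $\mathcal O(\log n)=o(h_n^{-d})$ parameters. Thus $g\in\mathcal F_n$ when $C_0$ is large.

Now work on the event of Lemma 2 for this $g$. By part 2, (8) and $r_n=o(\delta_n)$, we have $\phi_{n,\tau_n}(g)\le\alpha+\delta_n$. So $g$ is feasible, and $R_n(\hat f_n)\le R_n(g)$. Part 1 and (8) then give
$$
R(\hat f_n)\le R(g)+\mathcal O(r_n)\le R(f^\star_\alpha)+\mathcal O(r_n)+\beta_n.
$$
∎

### Proof of Theorem 3

Use the sequences (7). Condition (A) holds, and $\delta_n/r_n\to\infty$ because $r_n=o(b_n)$. If $n^{-\log n}\le\tau_n\le\delta_n/M$, then $\beta_n=0$, and Theorems 1 and 2 give both bounds on one event of probability at least $1-1/n$.

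For any other $\tau_n$ we use Proposition 1. It shows that (A) holds with constant $0$, so Theorem 2 gives $\mathcal E(\hat f_n,f^\star_\alpha)\le\mathcal O(r_n)$. It also gives $\phi(\hat f_n)=0\le\alpha$. ∎

### Proof of Proposition 1

**(Case 1: DI)** For $f\in\mathcal N$ and $t\in(0,1]$ we have $\phi(f)=\phi(tf)$. As $t\to0$, the right side tends to $\phi(0)=0$.

**(Case 2: UIF)** Suppose $\phi(f)>0$ for some $f\in\mathcal N$. With positive probability, some $\mathbf v\in U(\mathbf X)$ then has $f(\mathbf v)\ne f(\mathbf X)$. By countable subadditivity, there are rationals $u_0\ne u_1$ such that the network
$$
w=\nu_1\Big(\frac{f-u_0}{u_1-u_0}\Big)
$$
satisfies $w(\mathbf X)=0$ and $w(\mathbf v)=1$ for some $\mathbf v\in U(\mathbf X)$, with outer probability $\pi>0$.

Let $\lambda$ be the infimum of $|b-a|$ over the pairs $a,b\in[-F,F]$ with $D(a,b)>\gamma$. Such pairs exist because $\phi(f)>0$, and $\lambda\ge\gamma/c_D>0$. Given $t\in(0,1)$, choose such a pair with $t|b-a|<\lambda$. Then
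$$
\phi\big(a+(b-a)w\big)\ge\pi,\qquad \phi\big(a+t(b-a)w\big)=0,
$$
since any two values of the second function differ by less than $\lambda$. Both functions lie in $\mathcal N$, and their distance is at most $2F(1-t)$. Letting $t\to1$ contradicts the Lipschitz condition. ∎
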